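# Acceleration without a Schedule: The Exact Power of Speed Feedback in Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In convex optimization, acceleration relies on a momentum schedule, and linear methods with constant coefficients cannot beat the rate $1/k$. Closed-loop damping replaces the schedule by feedback from the current position and velocity. However, the best known guarantee for such feedback is $t^{-2+\delta}$. It holds in continuous time, for bounded trajectories, and needs the optimal value. We study Nesterov's method with a momentum coefficient that is a fixed function of the length of the last step. We define the **braking distance** of a monotone rule and show that the iterates converge on every smooth convex problem with a minimizer exactly when this distance is finite. We propose **DragNAG**, which attains the optimal rate $O(1/k^2)$ whenever its iterates are bounded. On bounded domains its last iterate is also optimal for stochastic and nonsmooth losses. Without boundedness we find the exact frontier: a rate $\varphi(k)/k^2$ between $1/k^2$ and $1/k$ is attainable by speed feedback if and only if $\int_1^\infty dt/(t\varphi(t))<\infty$.

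## 1 Introduction

Nesterov's method [17] minimizes a smooth convex function at the optimal rate $O(1/k^2)$. Its momentum coefficient is roughly $1-3/k$, so it reads the iteration counter. For linear methods this is unavoidable: Arjevani and Shamir [2] showed that time-invariant coefficients chosen in advance give at best the rate $1/k$.

A natural alternative is to compute the coefficient from the current state. Attouch, Boţ and Csetnek [3] studied friction that depends on the velocity, and asked whether an autonomous system can reach the rate $1/t^2$ on general convex functions. Any schedule can be hidden in an auxiliary variable, so we require the whole state to be a position and a velocity. To our knowledge, the best result of this kind is due to Maier, Castera and Ochs [15]. They prove the rate $o(t^{-2+\delta})$, for every $\delta>0$, for bounded solutions of a differential equation whose friction uses the optimal value. This leaves open whether an actual algorithm can reach $1/k^2$, whether the speed alone is enough feedback, and whether boundedness is needed.

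Friction that sees only the speed faces two opposing demands. If it is too strong, the method crawls down gentle slopes. If it is too weak, the method coasts far past a minimizer across a nearly flat region and must then come back. We measure the second effect by the **braking distance**, and show that this trade-off determines which rates are possible.

**Contributions.** We settle the three questions for Nesterov's method with speed feedback.

- We propose **DragNAG**, whose basic form uses the momentum coefficient $(1-\|x_k-x_{k-1}\|/\rho)_+$. On a domain of diameter $D$ it has the optimal rate $O(LD^2/k^2)$. With a constant step size, its last iterate also has the optimal stochastic and nonsmooth rates (Theorem 1 and Corollary 1).
- We prove that a finite **braking distance** is necessary and sufficient for the iterates of a monotone rule to be bounded, and to converge, on every smooth problem (Theorem 2).
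- We characterize the worst-case rates attainable without boundedness. For example, $\log^{1+\epsilon}k/k^2$ is attainable and $\log k/k^2$ is not, even by a discontinuous, non-monotone rule (Theorem 3). For continuous monotone rules, a single function already excludes $O(1/k^2)$ (Theorem 4).
- For the differential equation of [3] with quadratic drag, we prove the rate $O(1/t^2)$ under the hypotheses of [15], without the optimal value (Theorem 5).

## 2 Related work

**• Scheduled Momentum:** Nesterov's method [17] and its proximal version [5] correspond to the friction $3/t$ [19]. Optimal stochastic and nonsmooth rates are also obtained with schedules [10, 12]. For any constant momentum, the last iterate of SGD can lose a logarithmic factor on Lipschitz losses [13].

**• Closed-Loop Damping:** Attouch et al. [3] analyze velocity feedback, including the friction $\|\dot x\|^{p-2}$. They obtain rates under strong convexity or Kurdyka–Łojasiewicz conditions, and discuss one-dimensional examples where weak friction prevents convergence. Maier et al. [15] use the square root of the energy as friction. Closed-loop time scaling [4, 14] and restart-free adaptive methods [7, 11] carry further variables, such as a time scale, a curvature estimate or an accumulated lower model.

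**• Proof Techniques:** We use the standard proximal gradient inequality [5, 12], and pair an energy with the squared distance to a minimizer as in [1, 8, 15]. Splitting speeds at a threshold is familiar from nonlinearly damped wave equations [9]. Polynomial weights in time appear in [6, 15].

## 3 Rethinking Momentum without a Counter

### 3.1 Problem Setup

We minimize $F=f+h$ on a separable real Hilbert space. The function $f$ is real-valued and convex, and $h$ is proper, closed and convex. We assume that a minimizer $x^\star$ exists and write $F^\star=F(x^\star)$.

### 3.2 Speed Feedback

A *law* is any function $\gamma:[0,\infty)\to[0,1]$. Starting from $x_{-1}=x_0\in\operatorname{dom}h$, it defines the method

$$
m_k=x_k-x_{k-1},\qquad y_k=x_k+\big(1-\gamma(\|m_k\|)\big)m_k,\qquad x_{k+1}=\operatorname{prox}_{\eta h}(y_k-\eta g_k). \tag{1}
$$

Here $g_k$ is a possibly stochastic subgradient of $f$ at $y_k$, and the step size $\eta$ is constant. The same rule is applied to $(x_k,x_{k-1})$ at every step. We call a law *monotone* if it is nondecreasing and positive on $(0,\infty)$.

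### 3.3 Braking Distance

**Definition 1 (Braking distance).** *The braking distance of a monotone law from the speed $v$ is*

$$
B(v)=\int_0^v\frac{ds}{\gamma(s)}.
$$

On flat ground, a step of length $s$ reduces the speed by $\gamma(s)s$. So $B(v)$ approximates the distance needed to stop. It is finite for all $v>0$ or for none.

## 4 Proposed Algorithm: DragNAG

### 4.1 The Algorithm

A method that covers a distance $\rho$ in $k$ steps has speed about $\rho/k$. This suggests using $\|m_k\|/\rho$ in place of $1/k$. The resulting law has infinite braking distance, so we allow an extra factor.

Call $\varphi:[1,\infty)\to[1,\infty)$ *admissible* if $\varphi(1)=1$, $\varphi$ is nondecreasing, and $\varphi(t)/t$ is nonincreasing. For $\rho>0$ define the monotone law

$$
\gamma_{\rho,\varphi}(s)=\frac s\rho\,\varphi\Big(\frac\rho s\Big)\quad(0<s\le\rho),\qquad \gamma_{\rho,\varphi}(s)=1\quad(s>\rho),\qquad\gamma_{\rho,\varphi}(0)=0.
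$$

Its braking distance satisfies

$$
B(\rho)=\rho I_\varphi,\qquad I_\varphi:=\int_1^\infty\frac{dt}{t\varphi(t)}. \tag{2}
$$

> **Algorithm 1: DragNAG**
>
> 1. Input: $x_0$, step size $\eta$, radius $\rho$, admissible $\varphi$ (by default $\varphi\equiv1$). Set $m_0=0$.
> 2. For $k=0,1,\dots$:
>    - $y_k=x_k+(1-\gamma_{\rho,\varphi}(\|m_k\|))\,m_k$ ▷ Extrapolation with drag
>    - $x_{k+1}=\operatorname{prox}_{\eta h}(y_k-\eta g_k)$ ▷ Gradient step
>    - $m_{k+1}=x_{k+1}-x_k$

### 4.2 Discussion

**Table 1.** Guarantees for smooth convex problems.

| Method | Discrete time | No counter | No $F^\star$ | Bounded iterates | No boundedness |
|---|---|---|---|---|---|
| Nesterov [17] | ✓ | × | ✓ | $k^{-2}$ | $k^{-2}$ |
| Constant coefficients [2] | ✓ | ✓ | ✓ | at best $k^{-1}$ | at best $k^{-1}$ |
| Lyapunov damping [15] | × | ✓ | × | $t^{-2+\delta}$ | none proved |
| **DragNAG** | ✓ | ✓ | ✓ | $k^{-2}$ | $\varphi(k)k^{-2}$ if $I_\varphi<\infty$ |

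**• Comparison with Nesterov's method:** The usual potential argument needs the friction to be near $3/k$ at each step. The speed can oscillate and vanish, so it gives no such control. We instead bound the total effect of friction over a window of steps by the energy dissipated in that window.

**• Comparison with Lyapunov damping:** The friction in [15] avoids oscillation by using the optimality gap. Our results show that the oscillation is harmless, so neither $F^\star$ nor any function value is needed.

## 5 Theoretical Analysis

We use the standard model of [12].

**Assumption 1** *(Regularity). There are subgradients $f'(y)\in\partial f(y)$ such that, for all $x,y$,*

$$
f(x)\le f(y)+\langle f'(y),x-y\rangle+\tfrac L2\|x-y\|^2+M\|x-y\|.
$$

**Assumption 2** *(Bounded variance). Given the past, $g_k$ has mean $f'(y_k)$ and variance at most $\sigma^2$.*

Put $\nu=M+\sigma$. We call $\nu=0$ the *exact case*: $f$ is $L$-smooth and gradients are exact.

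**Assumption 3** *(Step size). We have $\eta L\le1$ in the exact case, and $\eta L\le1/2$ otherwise.*

All proofs are in the appendices.

### 5.1 Convergence Results

**Theorem 1 (Convergence with bounded iterates).** *Suppose the iterates of DragNAG satisfy $\|x_k-x^\star\|\le D$ for all $k$ almost surely, where $D\ge\rho$. There is an absolute constant $C$ such that, for all integers $k\ge n\ge1$,*

$$
\mathbb E F(x_k)-F^\star\le\frac{C D^3\varphi(n)}{\rho\,\eta\,n^2}+2n\eta\nu^2 .
$$

The integer $n$ occurs only in the bound, so noise does not accumulate as $k$ grows.

**Corollary 1 (Optimal rates).** *Let $\varphi\equiv1$.*

1. *In the exact case, if $\{F\le F(x_0)\}$ is bounded, then every $\rho>0$ gives $F(x_k)-F^\star=O(1/k^2)$.*
2. *Let $\operatorname{dom}h$ have diameter at most $D$, and take $\rho=D$. In the exact case, $\eta=1/L$ gives $F(x_k)-F^\star\le CLD^2/k^2$ for all $k\ge1$.*
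3. *On the same domain, $\rho=D$ and $\eta=\min\{1/(2L),\,D/(\nu T^{3/2})\}$ give, for every $k\ge T$,*

$$
\mathbb EF(x_k)-F^\star\le\frac{2CLD^2}{T^2}+\frac{(C+2)(M+\sigma)D}{\sqrt T}.
$$

Parts 2 and 3 match, up to constants, the lower bounds for all first-order methods in high dimension [12, 16]. They also cover unconstrained problems with a known bound $\|x_0-x^\star\|\le R$, by taking $h$ to be the indicator of the ball of radius $R$ around $x_0$. We next ask what speed feedback can do without such a projection.

### 5.2 Braking Distance Analysis

**Theorem 2 (Convergence of the iterates).** *For a monotone law, the following statements about method (1) in the exact case are equivalent.*

1. *The braking distance is finite.*
2. *The iterates are bounded on every problem.*
3. *The iterates converge weakly to a minimizer on every problem.*

*When they hold, $\|x_0-x^\star\|\le R$ implies $\|x_k-x^\star\|\le R+48B(R)$ for all $k$.*

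**Theorem 3 (Attainable rates).** *Fix $L,R>0$, $\eta=1/L$ and an admissible $\varphi$. Consider the guarantee*

$$
F(x_k)-F^\star\le c\,\frac{LR^2\varphi(k)}{k^2}\quad\text{for all }k\ge1\text{ and all exact problems with }\|x_0-x^\star\|\le R. \tag{3}
$$

1. *If $I_\varphi<\infty$, then DragNAG with $\rho=R$ satisfies (3) with $c=C(1+48I_\varphi)^3$.*
2. *If $I_\varphi=\infty$, then no law satisfies (3) with any finite $c$, even on the real line with $h=0$. The law may depend on $L$ and $R$ and needs no regularity.*

For example, $\varphi(t)=(1+\frac12\log t)^{1+\epsilon}$ is admissible for $0\le\epsilon\le1$, and $I_\varphi$ is finite exactly when $\epsilon>0$.

The hard function in Theorem 3 depends on $k$. The next result shows that $O(1/k^2)$ also fails when the constant may depend on the problem.

**Theorem 4 (A single hard function).** *For every continuous monotone law, there are a $1$-smooth convex $f$ on $\ell^2$ with a minimizer and a starting point such that method (1), with $h=0$ and $\eta=1$, has $\limsup_k k^2(f(x_k)-f^\star)=\infty$.*

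### 5.3 Continuous Time

**Theorem 5 (Closed-loop damping).** *Let $f$ be convex and $C^1$, with a minimizer, and let $\varphi$ be admissible. Let $\gamma:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $\gamma(s)\asymp s\varphi(1/s)$ as $s\downarrow0$. Every bounded solution on $[0,\infty)$ of*

$$
\ddot x+\gamma(\|\dot x\|)\dot x+\nabla f(x)=0
$$

*satisfies $f(x(t))-f^\star=O(\varphi(t)/t^2)$. If $I_\varphi<\infty$, every solution on $[0,\infty)$ is bounded and converges weakly to a minimizer.*

For the friction $\|\dot x\|^{p-2}$ of [3], take $\varphi(t)=t^{3-p}$. The exponent $p=3$ gives $O(1/t^2)$ on bounded solutions. Every $2<p<3$ gives weak convergence and the rate $O(t^{1-p})$ with no boundedness assumption.

## 6 Conclusion

The length of the last step can replace the iteration counter in Nesterov's method. On bounded problems this costs only a constant factor. On unbounded problems the cost is given by an integral test, which expresses finiteness of the braking distance. Our lower bounds are for method (1) with the standard step size $1/L$, and they do not cover rules that use other feedback. The study is theoretical, and we have not optimized the constants.

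## Appendix A: Basic Notation

Write $s_k=\|m_k\|$, $\gamma_k=\gamma(s_k)$, $\beta_k=1-\gamma_k$, $r_k=\|x_k-x^\star\|$ and $\xi=\eta^2\nu^2$. Let $\mathbb E_k$ denote expectation given the past before $g_k$ is drawn. Define

$$
e_k=\eta(F(x_k)-F^\star),\qquad E_k=e_k+\tfrac12\beta_ks_k^2,
$$

$$
P_k=\tfrac12(r_k^2-r_{k-1}^2),\qquad \Delta_k=\tfrac12\beta_k\gamma_ks_k^2+\tfrac12\gamma_{k+1}s_{k+1}^2 .
$$

The triangle inequality gives $|P_k|\le\max\{r_k,r_{k-1}\}\,s_k$. For a monotone law and any $u>0$, separating the cases $s\le u$ and $s>u$ gives

$$
s^2\le u^2+\frac{\gamma(s)s^2}{\gamma(u)},\qquad \gamma(s)s\le\gamma(u)u+\frac{\gamma(s)s^2}{u}. \tag{4}
$$

We also use Opial's lemma [18]. Let $S$ be nonempty. If the distance from a sequence or curve to each point of $S$ converges, and all its weak sequential cluster points lie in $S$, then it converges weakly to a point of $S$.

## Appendix B: Main Lemmas

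Throughout this appendix the law is monotone.

**Lemma 1 (One step).** *For any $z\in\operatorname{dom}h$ determined by the past,*

$$
\mathbb E_k\big[\eta F(x_{k+1})+\tfrac12\|x_{k+1}-z\|^2\big]\le\eta F(z)+\tfrac12\|y_k-z\|^2+\xi .
$$

*Proof.* The point $x_{k+1}$ minimizes the $1$-strongly convex function

$$
Q(x)=\eta f(y_k)+\eta\langle g_k,x-y_k\rangle+\eta h(x)+\tfrac12\|x-y_k\|^2 .
$$

Hence $Q(x_{k+1})+\frac12\|x_{k+1}-z\|^2\le Q(z)$. Put $\zeta=g_k-f'(y_k)$ and $\ell=\|x_{k+1}-y_k\|$. Convexity gives

$$
Q(z)\le\eta F(z)+\tfrac12\|y_k-z\|^2+\eta\langle\zeta,z-y_k\rangle,
$$

and the last term has conditional mean zero. Assumption 1 gives

$$
\eta F(x_{k+1})-Q(x_{k+1})\le\eta(M+\|\zeta\|)\ell-\tfrac12(1-\eta L)\ell^2 .
$$

This is nonpositive in the exact case. Otherwise it is at most $\eta^2(M+\|\zeta\|)^2$, whose conditional mean is at most $\xi$. ∎

**Lemma 2 (Energy and distance).** *For every $k\ge0$ and $u>0$,*

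$$
\mathbb E_k[E_{k+1}+\Delta_k]\le E_k+\xi,\qquad \mathbb E_ks_{k+1}^2\le2(E_k+\xi), \tag{5}
$$

$$
\mathbb E_k[P_{k+1}+E_{k+1}]\le\beta_kP_k+\tfrac32u^2+\frac{2\,\mathbb E_k\Delta_k}{\gamma(u)}+\xi. \tag{6}
$$

*Proof.* Lemma 1 with $z=x_k$ gives $\mathbb E_k[e_{k+1}+\frac12s_{k+1}^2]\le e_k+\frac12\beta_k^2s_k^2+\xi$. Both parts of (5) follow.

Since $\langle x_k-x^\star,m_k\rangle=P_k+\frac12s_k^2$, we have

$$
\tfrac12\|y_k-x^\star\|^2=\tfrac12r_k^2+\beta_kP_k+\tfrac12\beta_k(1+\beta_k)s_k^2 .
$$

Lemma 1 with $z=x^\star$ therefore gives

$$
\mathbb E_k[P_{k+1}+E_{k+1}]\le\beta_kP_k+\beta_ks_k^2+\tfrac12\mathbb E_ks_{k+1}^2+\xi .
$$

By (4), $\beta_ks_k^2+\frac12s_{k+1}^2\le\frac32u^2+2\Delta_k/\gamma(u)$. ∎

**Lemma 3 (Contraction over a window).** *Suppose $r_k\le D$ for all $k$. Let $u>0$, and let $N\ge20\,(D/u+1/\gamma(u))$ be an integer. Then, for every $j\ge0$,*

$$
\mathbb EE_{j+N+1}\le\tfrac18\mathbb EE_j+Du\gamma(u)+2u^2+2(N+1)\xi .
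$$

*In particular, $E_k\to0$ in the exact case.*

*Proof.* Let $Z=\mathbb EE_j+(N+1)\xi$. By (5), $\sum_{k=j}^{j+N}\mathbb E\Delta_k\le Z$, and $\mathbb E|P_k|\le D\sqrt{2Z}$ for $j<k\le j+N+1$. By (4),

$$
\beta_kP_k\le P_k+D\gamma_ks_k\le P_k+Du\gamma(u)+\frac{2D\Delta_{k-1}}u .
$$

Insert this in (6) and sum over $k=j+1,\dots,j+N$:

$$
\sum_{k=j+1}^{j+N}\mathbb EE_{k+1}\le2D\sqrt{2Z}+N\big(Du\gamma(u)+\tfrac32u^2+\xi\big)+2Z\Big(\frac Du+\frac1{\gamma(u)}\Big).
$$

By (5), each term on the left is at least $\mathbb EE_{j+N+1}-(N-1)\xi$. Dividing by $N$ gives

$$
\mathbb EE_{j+N+1}\le Du\gamma(u)+\tfrac32u^2+N\xi+\frac{u\sqrt{2Z}}{10}+\frac Z{10}.
$$

The claim follows from $u\sqrt{2Z}/10\le u^2/2+Z/100$.

In the exact case, $E_k$ decreases to a limit $E_\infty$. It satisfies $\frac78E_\infty\le Du+2u^2$ for all $u>0$, so it is zero. ∎

**Lemma 4 (Braking inequality).** *Suppose $B$ is finite, and define $\Psi(u)=18\int_0^uv\,dv/\gamma(v)$. Let $D>0$ with $D\ge36B(u)$, let $0\le a\le Ds$, and put $W=a+\Psi(u)$. Then*

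$$
\Psi(u)\le\frac{Du}2,\qquad a\,\gamma\Big(\frac W{2D}\Big)\le12\big(\gamma(s)a+\tfrac32u^2\big).
$$

*Proof.* The first claim follows from $\Psi(u)\le18uB(u)$. If $a\ge\Psi(u)$, then $W/(2D)\le s$ and the second claim is immediate.

Otherwise put $w=\Psi(u)/D\in(0,u]$, so that $W/(2D)\le w$. Splitting the integral at $w$ gives

$$
\Psi(u)\le18wB(u)+\frac{9u^2}{\gamma(w)}\le\frac{\Psi(u)}2+\frac{9u^2}{\gamma(w)}.
$$

Thus $a\gamma(w)\le\Psi(u)\gamma(w)\le18u^2$. ∎

**Lemma 5 (Coasting).** *Suppose $B$ is infinite. Then $\gamma(s)\to0$ as $s\downarrow0$. If $v_1>0$, $\gamma(v_1)\le\frac12$ and $v_{k+1}=(1-\gamma(v_k))v_k$, then $\sum_kv_k=\infty$.*

*Proof.* A positive limit of $\gamma$ at zero would make $B$ finite. For the second claim we may assume $v_k\to0$.

Let $w=4^{-j}v_1$ with $j\ge0$. The first term not exceeding $w$ is at least $w/2$. So the decrements $\gamma(v_k)v_k$ of the terms in $(w/4,w]$ sum to at least $w/4$. These terms therefore sum to at least

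$$
\frac w{4\gamma(w)}\ge\frac1{12}\int_w^{4w}\frac{dv}{\gamma(v)}.
$$

Summing over $j$ proves the claim. ∎

## Appendix C: Theoretical Results

### C.1 Proof of Theorem 1 and Corollary 1

Let $\hat E_n=\sup_{k\ge n}\mathbb EE_k$ and $K=19200D^3/\rho$. Since $s_k\le2D$ and $\|y_k-x^\star\|\le3D$, Lemma 1 gives $\hat E_1\le7D^2+\xi$.

For $n\ge128$, take $u=80D/n$ and $N=n-1$. Because $\rho/u\le n/80$, the definition of the law gives

$$
\frac1{\gamma(u)}\le\max\Big\{1,\frac\rho u\Big\}\le\frac n{80},\qquad \gamma(u)\le\frac{u\varphi(n)}\rho .
$$

Hence $20(D/u+1/\gamma(u))\le n/2\le N$ and $Du\gamma(u)+2u^2\le K\varphi(n)/n^2$. Lemma 3 yields

$$
\hat E_{2n}\le\tfrac18\hat E_n+\frac{K\varphi(n)}{n^2}+2n\xi .
$$

It follows that $\hat E_n\le8K\varphi(n)/n^2+2n\xi$ whenever $n$ is a power of two. For $n\le128$ this comes from the bound on $\hat E_1$, and for larger $n$ it follows by induction.

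For general $n$, use the power of two in $(n/2,n]$. This gives $\hat E_n\le32K\varphi(n)/n^2+2n\xi$. Since $e_k\le E_k$, dividing by $\eta$ proves the theorem with $C=614400$.

In the exact case, $e_k\le E_k\le E_0=e_0$, so the iterates stay in $\{F\le F(x_0)\}$. Parts 1 and 2 of the corollary follow with $n=k$. Part 3 follows with $n=T$. ∎

### C.2 Proof of Theorem 2

**Statement 1 implies statement 3 and the distance bound.** Let $R>0$ with $r_0\le R$. Lemma 1 gives $e_1+\frac12r_1^2\le\frac12r_0^2$. Hence $P_1\le0$ and $E_1\le3R^2$. Define

$$
u_k=\sqrt{E_k/3},\qquad a_k=(P_k)_+,\qquad W_k=a_k+\Psi(u_k).
$$

The sequence $u_k$ is nonincreasing, with $u_1\le R$. Fix a horizon $J$ and set $D=\max\{36B(R),r_0,\dots,r_J\}$. We claim that

$$
a_k\,\gamma\Big(\frac{W_k}{2D}\Big)\le12(W_k-W_{k+1})\qquad(1\le k\le J). \tag{7}
$$

If $a_{k+1}=0$, then $W_k-W_{k+1}\ge a_k$, and (7) holds because $\gamma\le1$.

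If $a_{k+1}>0$, then $s_{k+1}>0$, so $u_k>0$ by (5). Apply (6) with $u=u_k$, and use $\Delta_k\le E_k-E_{k+1}$ and $\gamma\le1$:

$$
a_{k+1}\le\beta_ka_k-\tfrac32u_k^2+\frac{3(E_k-E_{k+1})}{\gamma(u_k)}\le\beta_ka_k-\tfrac32u_k^2+\Psi(u_k)-\Psi(u_{k+1}).
$$

So $W_k-W_{k+1}\ge\gamma_ka_k+\frac32u_k^2$, and Lemma 4 gives (7).

By (7) and monotonicity of the law,

$$
a_k\le24D\Big[B\Big(\frac{W_k}{2D}\Big)-B\Big(\frac{W_{k+1}}{2D}\Big)\Big].
$$

Also $W_1=\Psi(u_1)\le DR/2$. Summing gives

$$
\sum_{k=1}^Ja_k\le24D\,B(R). \tag{8}
$$

Therefore $r_k^2\le R^2+48DB(R)$ for $k\le J$. Either $D=36B(R)$ or $D$ equals one of these $r_k$. In both cases $D\le R+48B(R)$. Since $J$ is arbitrary, this proves the distance bound.

Now (8) gives $\sum_k(P_k)_+<\infty$, so $r_k$ converges. This holds for every minimizer. By Lemma 3, $F(x_k)\to F^\star$. Since $F$ is weakly lower semicontinuous, every weak cluster point is a minimizer. Opial's lemma gives statement 3.

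**Statement 3 implies statement 2** because weakly convergent sequences are bounded.

**Statement 2 implies statement 1.** Suppose $B$ is infinite. Take $f(x)=\frac12\min\{x,0\}^2$, $h=0$, $\eta=1$ and $x_0=-v$, where $v>0$ and $\gamma(v)\le\frac12$. Then $x_1=0$, all later gradients vanish, and $x_k\to\infty$ by Lemma 5. ∎

### C.3 Proof of Theorem 3

**Part 1.** By (2) and Theorem 2, the iterates stay within $D=(1+48I_\varphi)R$ of $x^\star$. Apply Theorem 1 with $n=k$.

**Part 2.** The argument is a bootstrap. A fast rate forces weak friction. Weak friction lets the method coast far away, and returning in time from far away forces still weaker friction.

By rescaling, assume $L=R=\eta=1$. Suppose $I_\varphi=\infty$ and some law satisfies (3) on the real line with $h=0$. Put $\Lambda=512c\,\varphi$ and $\Gamma(s)=s\gamma(s)$. For $d>0$ and $t\ge8$, define

$$
\delta(d,t)=\max\{\Gamma(d/t),\,d/t^2\}.
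$$

Let $\mathsf H(d,\tau)$ be the statement

$$
\delta(d,t)\le\frac{\Lambda(t)}{d\,t^2}\qquad\text{for all }t\ge\tau .
$$

It implies $\Lambda(t)\ge d^2$ for $t\ge\tau$.

Since $I_\varphi=\infty$, the nonincreasing function $\Lambda(t)/t$ tends to zero. Fix $\tau_0\ge8$ with $\Lambda(\tau_0)\le\tau_0/4$. Lemma 6 below, with $d=X=x_0=1$ and $n=0$, gives $\mathsf H(1,\tau_0)$.

Applying Lemma 7 repeatedly gives numbers $\tau_j'>\tau_j$ and $\tau_{j+1}=16\tau_j'$ such that $\mathsf H(2^j,\tau_j)$ holds for every $j$, and

$$
\int_{\tau_j}^{\tau_{j+1}}\frac{dt}{t\Lambda(t)}=\frac{24}{4^j}+\int_{\tau_j'}^{16\tau_j'}\frac{dt}{t\Lambda(t)}\le\frac{24+\log16}{4^j}.
$$

As $\tau_j\to\infty$, summing over $j$ gives $I_\varphi<\infty$, a contradiction. ∎

It remains to prove the two lemmas. Given $d$ and $t$, write $s=d/t$ and $\delta=\delta(d,t)\in(0,s]$. For $X\ge d$, define $f_X$ by $f_X(0)=0$ and

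$$
f_X'(x)=\min\{x,\delta\}+\min\{(x-X+s-\delta)_+,\,s-\delta\}+(x-X-s)_+ .
$$

The three terms increase on intervals with disjoint interiors. So $f_X$ is convex and $1$-smooth, with minimizer $0$. Its gradient step $\mathcal T(y)=y-f_X'(y)$ satisfies

$$
\mathcal T(y)=(y-\delta)_+\ \ (y\le X-s),\qquad \mathcal T(X)=X-s,\qquad \mathcal T(y)=X\ \ (y\ge X+s).
$$

We write $f_\infty$ for the function with derivative $\min\{x,\delta\}$.

**Lemma 6 (Slow return).** *Suppose a run on $f_X$ with $|x_0|\le1$ has $x_{n-1}=x_n=X$ for some $0\le n\le t$. Then $\delta(d,t)\le\Lambda(t)/(dt^2)$.*

*Proof.* Let $v_i=x_{n+i-1}-x_{n+i}$, so that $v_1=s$. We show by induction that $0<v_i\le2s$ for $1\le i\le t/4$.

If this holds up to $i$, then $d/2\le x_{n+i}\le X-s$. Since $d\ge8s$, we get $y_{n+i}\in[\delta,X-s]$, and so

$$
v_{i+1}=v_i-\Gamma(v_i)+\delta .
$$

If $\delta=\Gamma(s)$, all these speeds equal $s$. Otherwise $\delta=s/t$, and $0<v_{i+1}\le s+is/t\le2s$. This completes the induction.

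At time $k=n+\lfloor t/4\rfloor\in[t/8,2t]$, we have $f_X(x_k)=\delta x_k-\delta^2/2\ge\delta d/4$. By (3) and $\varphi(2t)\le2\varphi(t)$, this is at most $128c\,\varphi(t)/t^2$. ∎

**Lemma 7 (Doubling the distance).** *Suppose $\mathsf H(d,\tau)$ holds, with $1\le d\le\tau$ and $\tau\ge\tau_0$. Define $\tau'$ by $\int_\tau^{\tau'}dt/(t\Lambda(t))=24/d^2$. Then $\mathsf H(2d,16\tau')$ holds.*

*Proof.* The number $\tau'$ exists because $I_\varphi=\infty$. For $0<v\le d/\tau$, put $G(v)=v^2\Lambda(d/v)/d^3$. The hypothesis says that $\max\{\Gamma(v),v^2/d\}\le G(v)$.

By admissibility and the choice of $\tau_0$, the ratio $G(v)/v$ is nondecreasing and at most $1/4$, while $G(v)/v^2$ is nonincreasing. With $w=d/\tau'$,

$$
\int_w^{d/\tau}\frac{v\,dv}{G(v)}=24d. \tag{9}
$$

Fix $t\ge16\tau'$ and use the functions above for the pair $(2d,t)$. Thus $s=2d/t\le w/8$ and $\delta=\max\{\Gamma(s),s^2/(2d)\}\le G(s)$.

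*Coasting out.* Run the method on $f_\infty$ from $x_0=-d/\tau\in[-1,0)$. Then $x_1=0$ and $m_1=d/\tau$. While $w\le m_k\le d/\tau$ and $x_k\ge0$, we have $\Gamma(m_k)+\delta\le2G(m_k)\le m_k/2$. Hence $y_k\ge\delta$ and

$$
m_{k+1}=m_k-\Gamma(m_k)-\delta\in[m_k/2,\ m_k-\delta].
$$

For $v\in[m_{k+1},m_k]$ we have $v/G(v)\le2m_k/G(m_k)$. Therefore

$$
\int_{m_{k+1}}^{m_k}\frac{v\,dv}{G(v)}\le4m_k\le8m_{k+1}.
$$

Let $N$ be the first index with $m_N<w$. Summing and using (9) gives $x_N\ge3d$. Moreover $m_1,\dots,m_N\ge w/2\ge4s$.

Let $j$ be the first index with $x_j\ge2d+s$. Then $2\le j\le N$ and $4s(j-2)\le x_{j-1}<2d+s$. Since $2d=st$, this gives $j+1\le t$.

*Stopping.* Set $X=y_{j-1}-s=x_j+\delta-s\ge2d$. The queries $y_0,\dots,y_{j-2}$ are at most $x_{j-1}+\delta\le X-3s$. So the run on $f_X$ agrees with the run on $f_\infty$ through $x_{j-1}$ and $y_{j-1}=X+s$.

On $f_X$ the next iterate is $X$, reached with speed $m_j+\delta-s\in[3s,d/\tau]$. The friction at this speed is at most $1/4$, so the next query is at least $X+s$. The following iterate is thus $X$ again. Lemma 6, with the pair $(2d,t)$ and $n=j+1$, completes the proof. ∎

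### C.4 Proof of Theorem 4

For a nonnegative sequence $\delta\in\ell^2$, let $f(x)=\sum_jf_j(x^{(j)})$, where $f_j(0)=0$ and $f_j'(z)=\min\{z,\delta_j\}$. This function is convex and $1$-smooth, with minimum $f(0)=0$. Coordinatewise,

$$
x_{k+1}=(y_k-\delta)_+,\qquad m_{k+1}\ge\beta_km_k-\delta. \tag{10}
$$

Also $f_j(z)\ge\delta_jz/2$ for $z\ge\delta_j$.

**Finite braking distance.** Here $s/\gamma(s)\le B(s)\to0$ as $s\downarrow0$. Start from $x_0^{(j)}=\epsilon_j=2^{-j}$. Choose integers $k_j\ge1$ so large that $v_j=\epsilon_j/(4k_j)$ satisfies $\epsilon_j^3\gamma(v_j)/v_j\ge j$. Set $\delta_j=v_j\gamma(v_j)$.

Consider $-m_k^{(j)}$. If it is at most $v_j$, then by (10) its next value is at most $2v_j$. If it exceeds $v_j$, then $\gamma_k\ge\gamma(v_j)$, and it does not increase. So it never exceeds $2v_j$. Hence $x_{k_j}^{(j)}\ge\epsilon_j/2\ge\delta_j$, and

$$
k_j^2f(x_{k_j})\ge k_j^2\delta_j\epsilon_j/4\ge j/64 .
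$$

**Infinite braking distance.** Choose $v_*>0$ with $\gamma(v_*)\le\frac12$. Let $\mathcal P$ be the set of pairs $(v,\delta)$ of nonnegative sequences in $\ell^2$ with $\|v\|\le v_*$. It is a complete metric space. Start from $x_0=-v$. By (5), $s_k\le\sqrt{2E_0}\le v_*$, so $\beta_k\ge\frac12$.

The law is continuous, so for fixed $k$ both $x_k$ and $f(x_k)$ are continuous on $\mathcal P$. Thus each set

$$
\mathcal U_A=\{(v,\delta):k^2f(x_k)>A\text{ for some }k\}
$$

is open. By Baire's theorem, it suffices to show that each is dense.

Approximate a given pair by one supported on $\{1,\dots,n\}$, with $\|v\|<v_*$ and $\delta_1,\dots,\delta_n>0$. On these coordinates $f$ is coercive with unique minimizer $0$, so $x_k\to0$ by Lemma 3. At some two consecutive times, therefore, $|x^{(j)}|<\delta_j/3$ for all $j\le n$. By (10), this condition makes these coordinates zero at all later times, whatever the later values of $\beta_k$.

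The condition persists if we set $v_{n+1}>0$ small and keep $\delta_{n+1}=0$. Coordinate $n+1$ then always has positive velocity, and eventually it is the only moving coordinate. By Lemma 5 it tends to infinity.

Fix $d>0$ with $d^2/2>A$, and a time $k_1$ with $x_{k_1}^{(n+1)}>2d$ and $m_{k_1}^{(n+1)}>0$. These two inequalities persist if we set $\delta_{n+1}=d/N^2$ for a large integer $N$. By (10), $m_{k_1+i}^{(n+1)}\ge-i\delta_{n+1}$ for all $i\ge0$. So at $k=k_1+N$ we have $x_k^{(n+1)}\ge d$, and

$$
k^2f(x_k)\ge N^2\delta_{n+1}d/2=d^2/2>A .
$$

All perturbations were arbitrarily small, so $\mathcal U_A$ is dense. ∎

### C.5 Proof of Theorem 5

Put $s=\|\dot x\|$, $E=f(x)-f^\star+\frac12s^2$ and $P=\langle x-x^\star,\dot x\rangle$. The equation and convexity give

$$
\dot E=-\gamma(s)s^2,\qquad \dot P\le-\gamma(s)P+\tfrac32s^2-E. \tag{11}
$$

**Rate.** Suppose $\|x-x^\star\|\le D$. Since $s\le\sqrt{2E(0)}$, there is $c_1>0$ with $\gamma(s)\ge c_1s$ along the solution. Let $V=t^3E+3t^2P$ and $q=ts$. By (11),

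$$
\dot V\le t^2\gamma(s)s\,(3D-q)+\tfrac92q^2+6Dq .
$$

For $q\ge6D$, the first term is at most $-c_1q^3/2$. So there is a constant $U\ge1$ such that $\dot V\le0$ whenever $q\ge U$. For $q\le U$ and large $t$,

$$
\dot V\le3DUt\,\gamma(U/t)+\tfrac92U^2+6DU=O(\varphi(t)).
$$

Hence $V(t)\le O(t\varphi(t))$. On the other hand,

$$
V\ge t^3E-3t^2D\sqrt{2E}\ge\tfrac12t^3E-9D^2t .
$$

Therefore $E=O(\varphi(t)/t^2)$.

**Boundedness and convergence.** If $I_\varphi<\infty$, then $B$ is finite. If $E$ ever vanishes, the solution is constant afterwards, so assume $E>0$. Neither (4) nor Lemma 4 uses the bound $\gamma\le1$.

Put $u=\sqrt{E/3}$, so that $\frac d{dt}\Psi(u)=3\dot E/\gamma(u)\le0$. By (4) and (11),

$$
\dot P+\frac d{dt}\Psi(u)\le-\gamma(s)P-\tfrac32u^2 .
$$

The function $W=P_++\Psi(u)$ is positive and locally Lipschitz. Almost everywhere on $\{P\le0\}$ we have $\dot W\le0$. On $\{P>0\}$ we have $-\dot W\ge\gamma(s)P+\frac32u^2$.

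Let $B_0=B(\sqrt{2E(0)})$, fix $J>0$, and set $D=\max\{36B_0,\max_{[0,J]}\|x-x^\star\|\}$. Lemma 4 gives

$$
P_+\le-24D\,\frac d{dt}B\Big(\frac W{2D}\Big)\quad\text{almost everywhere on }[0,J].
$$

It also gives $W(0)/(2D)\le s(0)/2+u(0)/4\le\sqrt{2E(0)}$. So $\int_0^JP_+\,dt\le24DB_0$.

Since $P=\frac d{dt}\frac12\|x-x^\star\|^2$, the argument after (8) gives $D\le\|x(0)-x^\star\|+48B_0$ for every $J$. Thus the solution is bounded and $\int_0^\infty P_+\,dt<\infty$, so its distance to each minimizer converges. The first part gives $f(x(t))\to f^\star$, so every weak cluster point is a minimizer. Opial's lemma completes the proof. ∎
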